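# Nearly instance-optimal weak regret for the K-armed dueling bandits problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yue, Broder, Kleinberg and Joachims bounded the weak and the strong regret of the $K$-armed dueling bandits problem by $O((K/\epsilon)\log T)$, where $\epsilon$ is the gap between the two best bandits. In their model, we give an explicit formula that determines the weak regret of each individual instance up to logarithmic factors. It can be about $\sqrt K$, whereas earlier bounds are at least linear in $K$. One algorithm, given neither the gaps nor the horizon, attains this bound together with the best known order of strong regret. When comparison probabilities lie in $[1/4,3/4]$, its long-run weak regret is within a factor $\tilde O(\log(1/\epsilon))$, plus a constant, of that of an algorithm that knows the instance up to relabeling. This factor does not depend on $K$, and a factor $\Omega(\log(1/\epsilon))$ is unavoidable already for three bandits.

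*Keywords:* Online learning; Dueling bandits; Weak regret; Instance optimality

## 1. Introduction

In the dueling bandits problem of Yue, Broder, Kleinberg and Joachims [16], a learner repeatedly selects two of $K$ bandits and observes the winner of a noisy comparison. The *gap* of a bandit is the margin by which the best bandit beats it. We write the gaps as $0=\Delta_1<\Delta_2\le\dots\le\Delta_K$ and put $\epsilon=\Delta_2$. Strong regret charges each comparison the larger of its two gaps, and weak regret charges the smaller. The main theorem of [16] assumes strong stochastic transitivity and a stochastic triangle inequality. It bounds both regrets over $T$ steps by $O((K/\epsilon)\log T)$ in expectation.

Later work reduced the strong regret to $O(\sum_{k\ge2}\log T/\Delta_k)$ [13] and made the weak regret independent of $T$, with worst-case order $K/\epsilon$ [12]. All of these bounds are at least linear in $K$. For weak regret this can be far from the truth. A learner that holds a fairly good bandit can examine the others cheaply, and a fairly good bandit is easy to find when there are many of them.

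We show that, in the model of [16], weak regret is governed by

$$
W=\sum_{j=1}^{K-2}\frac{\Delta_{j+1}-\Delta_j}{j}\sum_{k=j+2}^{K}\frac1{\Delta_k^2}. \tag{1}
$$

Let $\tilde O$ and $\tilde\Omega$ hide powers of $\log\log(1/\epsilon)$. Section 4 presents an algorithm, Sampled Filter, whose expected weak regret is $\tilde O(1+W\log(1/\epsilon))$ at every horizon. Its guarantee is never worse in order than that of [12], and it is often polynomially better. The same algorithm has strong regret $O(\sum_{k\ge2}\log T/\Delta_k)$.

Section 10 proves a lower bound of $\tilde\Omega(W)$ for *every* instance with gaps at most $1/4$. It applies even to algorithms that know all comparison probabilities up to the labels of the bandits. We also show that the remaining factor $\log(1/\epsilon)$ is the price of not knowing the instance.

The triangle inequality is essential to these gains, although it is not needed for strong regret [13]. Section 11 gives a list of gaps for which the optimal weak regret is $K^{1/2+o(1)}$ with that assumption and can be $\Omega(K)$ without it.

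## 2. Related work

For strong regret, Yue and Joachims [17] relaxed the transitivity assumption. Zoghi et al. [19] required only a Condorcet winner, that is, a bandit that beats all others. Under that assumption, Komiyama et al. [9] found the optimal asymptotic coefficient of $\log T$, and Saha and Gaillard [13] proved the finite-time bound $O(\sum_{k\ge2}\log T/\Delta_k)$. Our strong regret bound has this known order. What we add is that it holds together with nearly instance-optimal weak regret.

Chen and Frazier [3] first obtained weak regret independent of $T$. The closest work to ours is that of Saad, Carpentier, Kocák and Verzelen [12]. Assuming only a Condorcet winner, their algorithm WR-TINF has expected weak regret

$$
O\Bigg(\sqrt{\frac K\epsilon\sum_{k\ge2}\frac1{\Delta_k}}\Bigg), \tag{2}
$$

and they prove a worst-case lower bound of order $K/\epsilon$. Their second algorithm helps when bandits lose by wider margins to non-winners than to the winner, which strong stochastic transitivity excludes. Wang and Ding [15] recently gave tournament-based policies for both notions of regret, again with bounds linear in $K$. A related objective with absolute feedback is decoupled exploration and exploitation [1,11]. There the arm that is charged is designated in advance and has no effect on the observation. Neither property holds for weak regret.

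We use several existing ideas.

- Keeping an incumbent, and observing that its rank tends to halve when it is replaced, come from Interleaved Filter [16]. Our sweeps are a multi-scale form of sequential elimination [4].
- Katz-Samuels and Jamieson [8] and Zhao et al. [18] showed, for absolute feedback, that random sampling finds one of $j$ good arms about $j$ times faster than a unique good arm. This effect is the source of the divisor $j$ in (1).
- Testing a random candidate with growing batches and falling thresholds appears in Grossman and Moshkovitz [6] and Gong and Sellke [5].
- Proving lower bounds by exchanging arms in a randomly labeled instance follows Simchowitz, Jamieson and Recht [14] and [8].

## 3. The dueling bandits problem

Let $\mathcal B=\{b_1,\dots,b_K\}$ with $K\ge3$. At step $t$ the learner selects $b_{i_t}$ and $b_{j_t}$, possibly equal. Bandit $b_i$ beats $b_j$ with probability $1/2+\epsilon_{i,j}$, independently of the past, where $\epsilon_{i,j}=-\epsilon_{j,i}\in(-1/2,1/2)$. The bandits are indexed so that $\epsilon_{i,j}>0$ for $i<j$. The learner sees only arbitrary labels, not these indices. The gaps are $\Delta_k=\epsilon_{1,k}$, and the **strong** and **weak regret** are

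$$
R_T=\sum_{t=1}^T\max\{\Delta_{i_t},\Delta_{j_t}\},\qquad 
\tilde R_T=\sum_{t=1}^T\min\{\Delta_{i_t},\Delta_{j_t}\}.
$$

Throughout, $\log$ is the natural logarithm and $z_+=\max\{z,0\}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 3.1. Modeling assumptions

We make the two assumptions of [16]: for $i<j<k$,

$$
\max\{\epsilon_{i,j},\epsilon_{j,k}\}\le\epsilon_{i,k}\le\epsilon_{i,j}+\epsilon_{j,k}. \tag{3}
$$

The left inequality is **strong stochastic transitivity**, and the right one is the **stochastic triangle inequality**. They imply

$$
0\le\Delta_k-\Delta_i\le\epsilon_{i,k}\le\Delta_k\qquad(i<k). \tag{4}
$$

### 3.2. The complexity of an instance

For $x>0$, let $n(x)=|\{k:\Delta_k\le x\}|$, and define

$$
h(x)=\frac1{n(x)}\sum_{k\ge n(x)+2}\frac1{\Delta_k^2},\qquad 
H(x)=\sum_{k=1}^K\frac1{\max\{\Delta_k,x\}^2},\qquad g(x)=\frac{H(x)}{n(x)}.
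$$

The function $h$ is nonincreasing, and $W=\int_0^\infty h(x)\,dx$. Separating the first $n(x)+1$ terms of $H(x)$ gives

$$
x^{-2}\le g(x)\le h(x)+2x^{-2}. \tag{5}
$$

Put $\Gamma=W+1/\epsilon$. The term $j=1$ of (1) is at least $4(K-2)\epsilon$. Dropping the divisor $j$ in (1) gives $W\le\sum_{k\ge3}\Delta_{k-1}/\Delta_k^2$. Hence

$$
K\epsilon\le W\le\Gamma\le\sum_{k\ge2}\frac1{\Delta_k}\le\frac K\epsilon. \tag{6}
$$

Our bounds involve two logarithms,

$$
\lambda=\log_2\frac4\epsilon,\qquad \Lambda=\log_2\frac{8K}{\epsilon\,\Gamma}.
$$

The second measures how much easier the instance is than the worst case. By (6) and $\Gamma\ge1/\epsilon$, we have $3\le\Lambda\le\min\{\log_2(8K),2\lambda\}$.

## 4. Algorithm and main results

Sampled Filter (SF) maintains a set $A$ of active bandits and an incumbent $\hat b\in A$, which takes part in every comparison. It alternates two procedures. SWEEP visits all active bandits and removes poor ones, which controls strong regret. TRIAL tests one random challenger and abandons it early if it looks unpromising, which improves the incumbent quickly.

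The *advantage* of a challenger $b$ is $\mu=P(b\text{ beats }\hat b)-1/2$. A *batch* of size $m$ compares $b$ with $\hat b$ on $m$ fresh steps. It returns $\hat\mu$, the fraction of them won by $b$ minus $1/2$. Let $\theta_s=2^{-s}$.

**Algorithm 1** Sampled Filter.

1. Choose $\hat b$ arbitrarily.
2. For $r=1,2,\dots$:
   - If $r\in\{1,2,4,8,\dots\}$, set $A\leftarrow\mathcal B$ and $L\leftarrow2r$.
   - Start SWEEP afresh and run it for $2^r$ steps.
   - For $s=1,\dots,\lfloor r/2\rfloor$:
     - Set $d=2+\big|r-2s-\lceil\log_2K\rceil\big|$ and $B_{r,s}=\lceil2^r/(d\log^2d)\rceil$.
     - Run four blocks of $B_{r,s}$ steps. In each block, call TRIAL$(s,\,r-2s+2)$ repeatedly.

**Algorithm 2** SWEEP.

For passes $u=1,2,\dots$, take each $b\in A$ in turn. If $b\ne\hat b$:

1. Run a batch of size $L4^u$.
2. If $\hat\mu\ge\theta_u$, set $\hat b\leftarrow b$.
3. If $\hat\mu\le-3\theta_u$, remove $b$ from $A$.

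**Algorithm 3** TRIAL$(s,\ell)$.

1. Draw $b$ uniformly from $\mathcal B$. If $b\notin A$ or $b=\hat b$, return.
2. *Screening.* For $u=1,\dots,s$, run a batch of size $\lceil4^u\log(4(s-u+1))\rceil$, and return if $\hat\mu<-\theta_u$.
3. *Confirmation.* For $v=1,\dots,\lceil\log_8\ell\rceil$, run a batch of size $32\cdot8^v4^s$, and return if $\hat\mu<\beta_v:=(1+2^{-v})\theta_s/2$.
4. Set $\hat b\leftarrow b$.

A batch or trial that is unfinished when its allotted steps run out is abandoned. Whenever $A=\{\hat b\}$, the allotted steps compare $\hat b$ with itself.

**Terminology.** Iteration $r$ is a **phase**, and $s$ is a **scale**. Each value of $d$ occurs for at most two scales, so phase $r$ has a deterministic length between $2^r$ and $C2^r$. An **epoch** consists of the phases $L/2\le r<L$ that share a value of $L$.

A change of incumbent is a **promotion**, and it is **wrong** if the challenger is inferior. A **mistake** is a batch in pass $u$ of SWEEP with $|\hat\mu-\mu|\ge\theta_u$. Wrong promotions in trials are not counted as mistakes; we bound their effect separately. Phase $r$ is **clean** if $r\ge2$ and the epochs containing phases $r-1$ and $r$ have no mistakes. We write $\hat\Delta_t$ for the gap of the incumbent at step $t$.

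**Theorem 1.** *On every instance satisfying (3), and for all $T\ge2$, Sampled Filter satisfies*

$$
\mathbf E[R_T]=O\Big(\sum_{k\ge2}\frac{\log T}{\Delta_k}\Big), \tag{7}
$$

$$
\mathbf E[\tilde R_T]=O\big(\Gamma\,\Lambda\log^3\Lambda\big), \tag{8}
$$

$$
\mathbf E[\tilde R_T]=O\big(1+W\lambda\log^3\lambda\big). \tag{9}
$$

Bound (7) implies the regret bound in the main theorem of [16]. Bound (8) implies (2), by (6) and $\Lambda\log^3\Lambda=O(2^{\Lambda/2})$. Bound (9) is the one we compare with the optimum for each instance.

**Analysis approach.** We first show that mistakes are negligible. We then bound how long poor bandits stay active, and finally we track the gap of the incumbent. These steps are the following three lemmas, proved in Sections 6, 7 and 8. Section 9 derives Theorem 1 from them.

**Lemma 1.** *The expected total number of steps in phases that are not clean is $O(1)$.*

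**Lemma 2.** *The following hold in each epoch, up to its first mistake.*

*(a) The bandit $b_1$ is active, and the gap of every inactive bandit exceeds one eighth of the gap of every active bandit.*

*(b) For each $y>0$, at most $CL\,H(y)$ steps involve a bandit with gap at least $y$.*

For a parameter $a\ge3$, used only in the analysis, define

$$
G_s=g(\theta_s)+2^{-a}K4^s,\qquad D_s=G_s\,a\log^3a.
$$

**Lemma 3.** *For all $a\ge3$, $x>0$ and $r\ge1$, and every step $t$ of phase $r+1$,*

$$
\mathbf E\big[(\hat\Delta_t-x)_+\mathbf 1\{\text{phase }r+1\text{ is clean}\}\big]\le C\sum_{s\ge1:\ \theta_s>x/48}\theta_s\min\{1,(D_s/2^r)^2\}. \tag{10}
$$

## 5. Cost per trial

By Hoeffding's inequality [7], a batch of size $m$ overestimates $\mu$ by at least $\eta$ with probability at most $e^{-2m\eta^2}$. The same holds for underestimates.

**Lemma 4.** *Let $\ell\ge2$ and $\theta=\theta_s$. Suppose TRIAL$(s,\ell)$ tests a challenger of advantage $\mu$ and is allowed to finish. Let $p(\mu)$ be the probability of promotion.*

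*(a) The function $p$ is nondecreasing, and $p(\mu)\ge1/2$ for $\mu\ge\theta$.*

*(b) If $\mu<0$, the probability of promotion, given that confirmation is reached, is at most $\exp(-16\ell-\mu^2/\theta^2)$.*

*(c) For every $a\ge3$, the expected number of steps is at most*

$$
C\Big(\frac{\log a}{\max\{\theta,-\mu\}^2}+2^{-a}4^s+\ell\,4^s\,p(\mu)\mathbf 1\{\mu>0\}\Big).
$$

**Proof.** Put $\eta_v=2^{-v}\theta/8$. Confirmation batch $v$ errs by at least $\eta_v$ in a given direction with probability at most $e^{-2^v}$, and $\sum_{v\ge1}e^{-2^v}<1/6$.

(a) The function $p$ is a product of binomial upper tails, so it is nondecreasing. Let $\mu\ge\theta$. Screening rejects with probability at most $\sum_{i\ge1}(4i)^{-2}<1/8$. Since $\mu-\beta_v\ge\theta/4\ge\eta_v$, confirmation rejects with probability less than $1/6$.

(b) The last batch has size at least $32\ell/\theta^2$ and threshold at least $\theta/2$. It is passed with probability at most $\exp(-64\ell(1/2+|\mu|/\theta)^2)$.

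(c) We first bound the cost of confirmation. Let $v_0$ be the first batch with $\mu>\beta_{v_0}-\eta_{v_0}$, or the last batch if there is none. A batch $v<v_0$ is passed with probability at most $e^{-2^v}$. Given that confirmation is reached, batches $1,\dots,v_0$ therefore have expected cost at most

$$
32\cdot4^s\Big(8+\sum_{v\ge1}8^{v+1}e^{-2^v}\Big)\le C4^s.
$$

If there are batches after $v_0$, then $\mu>0$, and for each $v>v_0$,

$$
\mu-\beta_v>\frac\theta2(2^{-v_0}-2^{-v})-\eta_{v_0}\ge\eta_{v_0}\ge\eta_v.
$$

Once reached, these batches are all passed with probability at least $5/6$. So they are reached with probability at most $6p(\mu)/5$. Their total size is $O(\ell4^s)$, which gives the last term of the bound.

Now let $u_0$ be the first $u\le s$ with $\mu\le-2\theta_u$, or $s+1$ if there is none. Then $4^{u_0}\le16/\max\{\theta,-\mu\}^2$. Each screening batch $u\ge u_0$ is passed with probability at most $1/16$. Hence batch $u$ is reached with probability at most $16^{-(u-u_0)_+}$, where $u=s+1$ stands for confirmation.

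The screening batches with $s-u>a$ have total size at most $C\sum_{i>a}4^{s-i}\log(4i+4)\le C2^{-a}4^s$. Every other screening batch has size at most $C4^u\log a$. Together with confirmation batches $1,\dots,v_0$, these other batches have expected cost at most

$$
C\log a\sum_{u=1}^{s+1}4^u16^{-(u-u_0)_+}\le C4^{u_0}\log a.\qquad\square
$$

## 6. Mistake bounds

**Proof of Lemma 1.** An epoch with parameter $L$ has fewer than $2^L$ batches of SWEEP. Each is a mistake with conditional probability at most $2e^{-2L}$. A mistake affects the cleanness of only this epoch and the next phase, which together have $O(2^L)$ steps. Phase 1 has $O(1)$ steps, and $\sum_L4^Le^{-2L}<\infty$. □

Trials use less confidence than sweeps, so they do make wrong promotions. The next lemma shows that the damage is small. Let $J_r$ be the sum of the increases in the incumbent's gap caused by trials in phase $r$.

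**Lemma 5.** *Given any history at their start, the blocks of scale $s$ in phase $r$ contain a wrong promotion with probability at most $C(4^s/2^r)^2$. Moreover, $\mathbf E[J_r^4]\le C4^{-r}$.*

**Proof.** Put $i=r-2s\ge0$, so that $\ell=i+2$. A trial that reaches confirmation has used at least $4^s$ steps, so at most $C2^i$ trials of this scale reach it. By Lemma 4(b), a wrong promotion occurs with probability at most $C2^ie^{-16\ell}\le C4^{-i}$.

By (4), a wrong promotion increases the gap by at most $|\mu|$. For each trial that reaches confirmation, the increase thus has conditional fourth moment at most

$$
\sup_{\mu<0}\ \mu^4\exp(-16\ell-\mu^2/\theta_s^2)\le\theta_s^4e^{-16\ell}.
$$

Since $\theta_s=2^{(i-r)/2}$, Minkowski's inequality gives

$$
\mathbf E[J_r^4]^{1/4}\le C2^{-r/2}\sum_{i\ge0}2^{3i/2}e^{-4i}\le C2^{-r/2}.\qquad\square
$$

## 7. Exploration bound

**Proof of Lemma 2.** Without mistakes, SWEEP promotes only superior challengers and removes only inferior ones. Trials remove nothing. So $b_1$ stays active.

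Consider one call of SWEEP, with any initial incumbent. We claim that during pass $u$ the incumbent has gap below $4\theta_u$ and every active bandit has gap below $16\theta_u$. This is trivial for $u=1$. Suppose it holds for pass $u$.

When the turn of $b_1$ comes, either it is already the incumbent, or it is promoted, or its advantage is below $2\theta_u$. In every case the pass ends with an incumbent of gap below $2\theta_u=4\theta_{u+1}$. An active bandit with gap at least $8\theta_u=16\theta_{u+1}$ has advantage at most $-4\theta_u$ by (4), so it is removed. This proves the claim.

A bandit removed in pass $u$ has advantage below $-2\theta_u$, so by (4) its gap exceeds $2\theta_u$. All active gaps are then below $16\theta_u$, and $A$ only shrinks during the epoch. This proves (a).

For (b), we may assume $y\le1/2$. Let $u$ be the least integer with $8\theta_u\le y$, so that $\theta_u>y/16$. Once a call completes pass $u$, no active bandit has gap at least $y$. Bandit $b_k$ is a challenger in a pass $v\le u$ only if $4^v\le256/\max\{\Delta_k,y\}^2$. Summing the geometric series, passes $1,\dots,u$ take at most $Q=342L\,H(y)$ steps.

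The phases with $2^r<Q$ have $O(Q)$ steps in total. In the first phase of the epoch with $2^r\ge Q$, all bandits with gap at least $y$ are removed within $Q$ steps. Only active bandits are compared, so (b) follows. □

## 8. Progress of the incumbent

The task of scale $s$ is to reduce the incumbent's gap from $16\theta_s$ to $8\theta_s$. We first bound the time this takes without wrong promotions.

**Lemma 6.** *Let $\theta=\theta_s$. Suppose that $A$ satisfies Lemma 2(a) and that the incumbent's gap lies in $(8\theta,16\theta]$. Repeat TRIAL$(s,\ell)$ indefinitely, cancelling every wrong promotion. Let $X$ be the number of steps until the gap is at most $8\theta$. Then, for every $a\ge3$,*

$$
\mathbf E[X]\le C\big(G_s\log a+\ell\sqrt{4^sG_s}\big).
$$

**Proof.** By Lemma 2(a), all $n(\theta)$ bandits with gap at most $\theta$ are active. Until the process stops, each has advantage at least $\theta$ by (4), and promoting one stops the process. By Lemma 4(a), the expected number of trials is at most $2K/n(\theta)$.

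If $\Delta_k\ge32\theta$, then (4) shows that the advantage $\mu$ of $b_k$ satisfies $-\mu\ge\Delta_k/2$. So every challenger $b_k$ has $\max\{\theta,-\mu\}\ge\max\{\theta,\Delta_k\}/32$. By Lemma 4(c), each trial has conditional expected length at most

$$
C\Big(\frac{H(\theta)\log a}K+2^{-a}4^s+\ell4^s\,P(\text{the trial promotes}\mid\text{past})\Big).
$$

Let $M$ be the number of promotions before the process stops. Summing over trials gives

$$
\mathbf E[X]\le C\big(G_s\log a+\ell4^s\,\mathbf E[M]\big).
$$

Suppose the incumbent has rank $i$ within $A$. Given a promotion, the new incumbent is one of the $i-1$ superior active bandits, chosen with probability proportional to $p(\mu)$. By strong stochastic transitivity and Lemma 4(a), these probabilities are nonincreasing in the rank. So the new rank is at most $i/2$ with probability at least $1/2$.

The initial rank is at most $n(16\theta)$, and the process has stopped once the rank is at most $n(\theta)$. Hence

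$$
\mathbf E[M]\le2\Big\lceil\log_2\frac{n(16\theta)}{n(\theta)}\Big\rceil\le C\sqrt{\frac{n(16\theta)}{n(\theta)}}\le C\sqrt{4^{-s}G_s},
$$

where the last step uses $n(16\theta)\le256\,\theta^2H(\theta)$. □

**Proof of Lemma 3.** Regard the blocks of a scale $s>r/2$ as empty and as placed at the end of phase $r$. Let $F_s$ be the event that all of the following hold:

- the epoch of phase $r$ has no mistake up to the end of that phase's sweep;
- the incumbent's gap is at most $16\theta_s$ when the blocks of scale $s$ in phase $r$ begin;
- the gap exceeds $8\theta_s$ when they end.

*Stage 1.* We show that

$$
P(F_s)\le C\min\{1,(D_s/2^r)^2\}. \tag{11}
$$

We may assume that $\xi=2^r/D_s\ge1$. By (5) and $g(\theta_s)\le K4^s$,

$$
\max\{1,2^{-a}K\}\le G_s/4^s\le2K. \tag{12}
$$

In particular $2^r\ge D_s\ge4^s$, so scale $s$ is run. Its parameter $\ell=r-2s+2$ satisfies

$$
\ell=2+\log_2\big(\xi\cdot a\log^3a\cdot G_s/4^s\big)\le C\xi^{1/4}\sqrt{G_s/4^s}\,\log a.
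$$

Lemma 6 then gives $\mathbf E[X]\le C\xi^{1/4}G_s\log a$. Also, by (12),

$$
d\le3+\Big|\log_2\frac{2^r}{K4^s}\Big|\le C(a+\log\xi),
$$

so $d\log^2d\le C\xi^{1/4}a\log^2a$. By Markov's inequality,

$$
P(X>B_{r,s})\le C\xi^{1/2}D_s/2^r=C\xi^{-1/2}.
$$

With wrong promotions cancelled, the gap never increases. This bound then applies conditionally to each block that starts with gap above $8\theta_s$, so all four blocks fail with probability at most $C\xi^{-2}$. The actual blocks behave identically unless a wrong promotion occurs. By Lemma 5, that has probability at most $C(4^s/2^r)^2\le C\xi^{-2}$. This proves (11).

*Stage 2.* We may assume $x<1/2$. Let $s_0$ be the largest $s$ with $\theta_s>x/48$, so that $8\theta_{s_0}\le x/3$. Suppose phase $r+1$ is clean. Its sweep then does not increase the gap.

The condition that the gap be at most $16\theta_1$ always holds, and $8\theta_s=16\theta_{s+1}$. So if none of $F_1,\dots,F_{s_0}$ occurs, induction shows that the gap is at most $x/3$ after scale $s_0$ of phase $r$. If some $F_s$ occurs, the gap is at most $16\theta_s$ when that scale begins. In both cases,

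$$
(\hat\Delta_t-x)_+\le\sum_{s=1}^{s_0}16\theta_s\mathbf 1\{F_s\}+(J_r-x/3)_++(J_{r+1}-x/3)_+.
$$

The sum is controlled by (11). By Lemma 5, the last two terms have expectation at most $C\min\{2^{-r/2},4^{-r}x^{-3}\}$. Since $D_s\ge4^s$, this is at most a constant times a single term of the sum in (10): take $s=\lceil r/2\rceil$ if $r\le2s_0$, and $s=s_0$ otherwise. □

## 9. Expected regret bounds

For (9), and again for the lower bound, we need to know that few bandits have gaps of order $1/W$ or less. The following lemma is proved in Appendix A.

**Lemma 7.** *Let $q=n(4/W)$. Then $q=O(\log\lambda)$. If $\Delta_3/\Delta_2=O(1)$, then $q=O(1)$.*

**Proof of Theorem 1.** By Lemma 1, phases that are not clean contribute $O(1)$ to either regret.

*Bound (7).* A step with strong regret above $x$ involves a bandit with gap at least $\max\{x,\epsilon\}$. By Lemma 2(b), an epoch without mistakes has strong regret at most

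$$
CL\int_0^\infty H(\max\{x,\epsilon\})\,dx=2CL\sum_{k=1}^K\frac1{\max\{\Delta_k,\epsilon\}}\le4CL\sum_{k\ge2}\frac1{\Delta_k}.
$$

For the epochs that begin by time $T$, the values of $L$ are distinct powers of two of size $O(\log T)$. Their sum is $O(\log T)$, which gives (7).

*Bound (8).* We sum (10) over all steps, using $\sum_r2^r\min\{1,(D/2^r)^2\}\le CD$. Since $h$ is nonincreasing, $\sum_s\theta_sh(\theta_s)\le2W$. With (5), we obtain for all $a\ge3$ and $x>0$

$$
\mathbf E\sum_{t=1}^\infty(\hat\Delta_t-x)_+\le C+Ca\log^3a\,\Big(W+\frac{1+2^{-a}K}x\Big). \tag{13}
$$

Let $w_t$ be the weak regret of step $t$. The incumbent takes part in every comparison, so $w_t\le\hat\Delta_t\le2(\hat\Delta_t-\epsilon/2)_+$. Take $x=\epsilon/2$ and $a=\Lambda$ in (13). Since $2^{-\Lambda}K/\epsilon=\Gamma/8$, this gives (8).

*Bound (9).* If $W\ge1/\epsilon$, then (9) follows from (8) and $\Lambda\le2\lambda$. So assume $W<1/\epsilon$. By (6), $K<\epsilon^{-2}$.

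Call phase $r+1$ *late* if $2^r\ge\epsilon^{-7}$. Apply Lemma 3 with $a=3$ and $x=\epsilon/2$, so that $D_s\le CK4^s$. A step of a clean phase $r+1$ then contributes at most $CK^2\epsilon^{-3}4^{-r}\le C\epsilon^{-7}4^{-r}$ to the expected weak regret. The late phases thus contribute $O(1)$ in total. The other phases lie in epochs whose values of $L$ sum to $O(\lambda)$.

For these other phases, put $x_0=4/W$ and write

$$
w_t\le(\hat\Delta_t-x_0)_++\int_0^{x_0}\mathbf 1\{w_t>x\}\,dx.
$$

By (13) with $a=\log_2(8K)\le2\lambda$, the first terms have expected sum $O(1+W\lambda\log^3\lambda)$.

For the integral, fix $x\le x_0$ and put $j=n(x)\le q$. In an epoch without mistakes, only $b_1$ is ever compared with itself. A step with $w_t>x$ therefore compares two *distinct* bandits with indices above $j$. Hence $j\le K-2$, and one of the two has gap at least $\Delta_{j+2}$. By Lemma 2(b), the number of such steps in the epoch is at most

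$$
CL\,H(\Delta_{j+2})\le CL(j+2)\sum_{k\ge j+2}\Delta_k^{-2}\le3CLq^2h(x).
$$

Integrating over $x$ and summing over epochs gives $O(\lambda q^2W)$. Lemma 7 completes the proof. □

## 10. Lower bounds

Fix an instance. Let $\mathrm{OPT}_T$ be the least expected weak regret of any algorithm over $T$ steps when the labels of the bandits are assigned uniformly at random. The algorithm may depend on $T$ and on the whole matrix $(\epsilon_{i,j})$.

**Theorem 2.** *For every instance satisfying (3) with $\Delta_K\le1/4$, and every $T\ge K/\epsilon^2$,*

$$
\mathrm{OPT}_T\ge cW/q^6=\Omega(W/\log^6\lambda).
$$

*In particular, $\mathrm{OPT}_T=\Omega(W)$ if $\Delta_3/\Delta_2=O(1)$.*

Combining this with (9) gives the following.

**Corollary 1.** *Under the hypotheses of Theorem 2, Sampled Filter satisfies $\mathbf E[\tilde R_T]\le C+C\lambda\log^9\lambda\cdot\mathrm{OPT}_T$.*

The idea behind Theorem 2 is to give each of the best $j$ bandits two inferior look-alikes. Until some such triple has been examined closely, a constant fraction of the comparisons miss all of the best $j$ bandits. Before examining a triple closely, the algorithm must also spend about $1/(j\Delta_k^2)$ comparisons on each remaining bandit $b_k$.

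For the proof, fix an algorithm and assign the labels at random. Record the history $\omega$ in terms of the true indices. For a permutation $\pi$ of the indices, let $\pi\omega$ be the history with each index $i$ replaced by $\pi(i)$. Call $\sigma\le T$ a *stopping rule* if the event $\{\sigma=t\}$ is determined by the pairs selected in steps $1,\dots,t$. A step *involves* a set $S$ if at least one of its two indices is in $S$. The next two lemmas assume the hypotheses of Theorem 2.

**Lemma 8.** *Let $S$ be a set of indices with gaps at most $y>0$, let $\eta>0$, and put $m=\lceil(\eta/(30y))^2\rceil$. Let $\sigma$ be a stopping rule that is invariant under permutations of $S$ and occurs no later than the $m$-th step involving $S$. Let $Z$ count the steps up to $\sigma$ that involve $S$. Let $f$ be a function of the pairs selected up to $\sigma$, with $0\le f\le2Z$. Then for every permutation $\pi$ of $S$,*

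$$
\big|\mathbf E f(\pi\omega)-\mathbf E f(\omega)\big|\le\eta\,\mathbf E Z.
$$

**Proof.** Truncate the history just before the outcome of step $\sigma$. Let $P$ and $Q$ be the laws of $\omega$ and $\pi\omega$. Because the labels are uniformly random, $Q$ is also the law of the history when the same algorithm faces the matrix $(\epsilon_{\pi^{-1}(i),\pi^{-1}(j)})$ with random labels. The two matrices agree on pairs that do not involve $S$. If $m=1$, no recorded outcome involves $S$, so $P=Q$. We may therefore assume $m\le2(\eta/(30y))^2$.

For $i<i'$ in $S$ and any $l$, (3) gives $|\epsilon_{i,l}-\epsilon_{i',l}|\le2\epsilon_{i,i'}\le2y$. Indeed, the difference is at most $\epsilon_{i,i'}$ if $l\le i$ or $l\ge i'$, and it equals $\epsilon_{i,l}+\epsilon_{l,i'}$ otherwise. Entries with both indices in $S$ lie in $[-y,y]$. So the two matrices differ by at most $2y$ in each entry.

All probabilities lie in $[1/4,3/4]$, so one comparison has KL divergence at most $(2y)^2/(3/16)\le22y^2$. By the chain rule,

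$$
\sum_\omega\big(\sqrt{P(\omega)}-\sqrt{Q(\omega)}\big)^2\le KL(P;Q)\le22y^2\,\mathbf EZ.
$$

We have $f^2\le4mZ$, and $Z$ has the same law under $P$ and $Q$. The Cauchy–Schwarz inequality now gives

$$
|\mathbf E_Pf-\mathbf E_Qf|^2\le22y^2\,\mathbf EZ\cdot2(\mathbf E_Pf^2+\mathbf E_Qf^2)\le352\,my^2(\mathbf EZ)^2\le\eta^2(\mathbf EZ)^2.\qquad\square
$$

**Lemma 9.** *For $1\le j\le K-2$, let $N_j$ count the steps up to $T$ that involve none of $b_1,\dots,b_j$. Then*

$$
\text{(a)}\quad \mathbf EN_j\ge\frac cj\sum_{k>3j}\frac1{\Delta_k^2},\qquad\qquad \text{(b)}\quad \mathbf EN_j\ge\frac c{j^6\Delta_{j+2}^2}.
$$

**Proof.** (a) We may assume $3j<K$. Take $\eta=1/10$ and $m_k=\lceil(300\Delta_k)^{-2}\rceil$. For $i\le j$, let $S_i=\{i,i+j,i+2j\}$. Let $\sigma_i$ be the time of the $m_{3j}$-th step involving $S_i$, or $\infty$ if there is none. Put $\sigma=\min\{T,\sigma_1,\dots,\sigma_j\}$. Let $U_k$ count the appearances of $b_k$ up to $\sigma$, with a self-comparison counted twice.

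Apply Lemma 8 to $S_i$, with $y=\Delta_{3j}$, $f=U_i$ and the two transpositions that move $i$. Since $Z\le\sum_{k\in S_i}U_k$, we get

$$
3\,\mathbf EU_i\le(1+2\eta)\sum_{k\in S_i}\mathbf EU_k.
$$

The triples are disjoint and $\sum_kU_k=2\sigma$. Hence $\sum_{i\le j}\mathbf EU_i\le\frac45\mathbf E\sigma$, and so

$$
\mathbf EN_j\ge\mathbf E\sigma/5. \tag{14}
$$

If all the $\sigma_i$ exceed $T$ with probability at least $1/2$, then $\mathbf E\sigma\ge K/(2\epsilon^2)$ and (a) follows. Otherwise, fix an $i$ with $P(\sigma=\sigma_i)\ge1/(2j)$.

For $k>3j$, put $S=S_i\cup\{k\}$. Let $\sigma'$ be the minimum of $T$, the times $\sigma_{i'}$ with $i'\ne i$, and the time of the $m_k$-th step involving $S$. This rule is invariant under permutations of $S$. Since $m_k\le m_{3j}$, we have $\sigma'\le\sigma$.

Let $U'_l$ and $Z'$ count, up to $\sigma'$, the appearances of $b_l$ and the steps involving $S$. On the event $\{\sigma=\sigma_i\}$ we have $Z'=m_k$, so $\mathbf EZ'\ge m_k/(2j)$. Lemma 8 with $y=\Delta_k$ gives

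$$
\mathbf EZ'\le\sum_{l\in S}\mathbf EU'_l\le4\,\mathbf EU'_k+3\eta\,\mathbf EZ'.
$$

Therefore $\mathbf EU_k\ge\mathbf EU'_k\ge\mathbf EZ'/6\ge m_k/(12j)$. Summing over $k>3j$ bounds $2\,\mathbf E\sigma$ from below, and (14) gives (a).

(b) Put $k=j+2$. Apply Lemma 8 with $S=\{1,\dots,k\}$, $y=\Delta_k$, $\eta=k^{-2}$ and the constant rule $\sigma=m\le T$. Let $f$ count the steps up to $m$ that involve $S$ but none of $1,\dots,j$.

Consider any pair that involves $S$. A uniformly random permutation $\pi$ of $S$ maps it to a pair counted by $f$ with probability at least $2/k^2$. Averaging Lemma 8 over $\pi$ therefore gives $\mathbf Ef\ge\mathbf EZ/k^2$. Since $N_j\ge f+(m-Z)$, we obtain

$$
\mathbf EN_j\ge\frac m{k^2}\ge\frac1{900\,k^6\Delta_k^2}.\qquad\square
$$

**Proof of Theorem 2.** Put $N_j=0$ for $j>K-2$, so that $\tilde R_T\ge\int_0^\infty N_{n(x)}\,dx$. If $j=n(x)\le K-2$, then

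$$
h(x)\le\frac1j\sum_{k>3j}\Delta_k^{-2}+2\Delta_{j+2}^{-2},
$$

and otherwise $h(x)=0$. For $x\le4/W$ we have $j\le q$, so the two parts of Lemma 9 give $h(x)\le Cq^6\,\mathbf EN_{n(x)}$. For $x>4/W$, part (a) gives $h(x)\le C\,\mathbf EN_{n(x)}+2x^{-2}$. Integrating over $x$,

$$
W\le Cq^6\,\mathbf E[\tilde R_T]+W/2.
$$

Lemma 7 gives the remaining claims. □

We next show that the factor $\lambda$ in (9) and Corollary 1 cannot be replaced by $o(\lambda)$, or by any function of $K$. This holds even if strong regret is ignored. The proof is a change of measure of the kind used in [2]. It uses the Bretagnolle–Huber inequality: $P(E)+Q(E^c)\ge\frac12e^{-KL(P;Q)}$ for every event $E$ [10, Theorem 14.2].

**Theorem 3.** *For every sufficiently small $\gamma>0$, there are three labeled instances satisfying (3), with $K=3$, $\epsilon\ge\gamma$, $\Delta_3\le1/4$ and $W\ge1$, such that:*

*(a) each of them has $\mathrm{OPT}_T=O(W)$ for all $T$;*

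*(b) for $T\ge\gamma^{-2}$, every algorithm has $\mathbf E[\tilde R_T]\ge cW\log(1/\gamma)$ on at least one of them.*

**Proof.** Put $\eta=\sqrt\gamma\le1/4$, and label the bandits $b,b',b''$.

- In instance 1, $b$ beats $b'$ with margin $\gamma$, and both beat $b''$ with margin $\eta$.
- Instance 2 is instance 1 with $b$ and $b'$ exchanged.
- In instance 3, $b$ beats $b'$ with margin $\gamma$, and $b''$ beats both with margin $\eta$.

All three satisfy (3), and their values of $W$ are $1$, $1$ and $1/\eta$. Part (a) is proved in Appendix B.

For (b), suppose an algorithm has expected weak regret at most $\rho W$ on each instance, where $\rho\ge1$. Let $P_i$ be the law of its first $t=\lceil\gamma^{-4/3}\rceil$ steps on instance $i$, with expectation $\mathbf E_i$. Let $Z$ count those steps that involve $b''$. Among these, let $Z_1$ count the steps that omit $b$, and let $Z_2$ count those that omit $b'$. Then $Z\le Z_1+Z_2$, and the regret bounds give

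$$
\mathbf E_1Z_1\le\rho/\gamma,\qquad \mathbf E_2Z_2\le\rho/\gamma,\qquad \mathbf E_3[t-Z]\le\rho/\gamma.
$$

By Pinsker's inequality, $P_1$ and $P_2$ have total variation distance $O(\gamma\sqrt t)$. So $\mathbf E_1Z_2\le\rho/\gamma+C\gamma t^{3/2}$, and hence $\mathbf E_1Z\le C\rho/\gamma$.

Instances 1 and 3 differ only on pairs that involve $b''$. Therefore $KL(P_1;P_3)\le22\eta^2\,\mathbf E_1Z\le C\rho$. Markov's inequality and the Bretagnolle–Huber inequality now give

$$
C\rho\gamma^{1/3}\ge P_1(Z>t/2)+P_3(Z\le t/2)\ge\tfrac12e^{-C\rho}.
$$

For small $\gamma$, this forces $\rho\ge c\log(1/\gamma)$. □

## 11. Discussion of related work

To compare the bounds, take $\Delta_k=\frac14((k-1)/K)^\alpha$ for a fixed $0<\alpha<1$. These gaps are realized, for example, by $\epsilon_{i,k}=\Delta_k-\Delta_i$. Since $\sum_jj^{\alpha-2}$ converges, we have $\sum_{j\le k-2}(\Delta_{j+1}-\Delta_j)/j=\Theta(K^{-\alpha})$ for every $k\ge3$. It follows that $W$ and $\Gamma$ are $\Theta(K^{\max\{\alpha,1-\alpha\}})$ for $\alpha\ne1/2$, and $\Theta(\sqrt K\log K)$ for $\alpha=1/2$. The weak regret of Sampled Filter is thus sublinear in $K$ throughout this family. For $\alpha=1/2$ the bounds are as follows.

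| Result | Expected weak regret |
|---|---|
| Yue et al. [16] | $O(K^{3/2}\log T)$ |
| Saha and Gaillard [13] | $O(K\log T)$ |
| Saad et al. [12] | $O(K^{5/4})$ |
| Theorem 1 | $O(\sqrt K\log^2K\,(\log\log K)^3)$ |
| Theorem 2 (every algorithm) | $\Omega(\sqrt K\log K)$ |

The results of [12,13] need only a Condorcet winner, so they cover more instances than ours. In that generality, no bound in terms of the gaps can be sublinear on this example. Adding strong stochastic transitivity does not help.

**Proposition 1.** *For $K\ge16$, there is a strongly stochastically transitive instance with gaps $\Delta_k=\frac14\sqrt{(k-1)/K}$ for which $\mathrm{OPT}_T=\Omega(K)$ whenever $T\ge K$.*

**Proof.** Set $\epsilon_{i,k}=1/(16K)$ for $2\le i<k$. This is at most $\Delta_2$, so strong stochastic transitivity holds.

Couple the first $\lfloor K/8\rfloor$ steps of any algorithm with a run in which all outcomes are fair coins. The labels selected in the coin run are independent of the random labeling, so that run involves $b_1$ with probability at most $1/4$. The probability that the two runs diverge before $b_1$ is involved is at most $(K/8)/(16K)=1/128$.

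At any fixed step, the coin run selects an index at most $K/8$ with probability at most $1/4$. So with probability at least $1/3$, that step of the real run has both indices above $K/8$. It then costs at least $1/16$. □

Sampled Filter differs from Interleaved Filter in how it distributes comparisons. Interleaved Filter compares its incumbent equally often with all surviving bandits, so its first promotion already costs at least $K-1$ comparisons against a random incumbent. Sampled Filter can promote after examining only a few challengers. It then pays for most of its exploration at the lower rate set by a good incumbent.

## 12. Conclusion

In the model of [16], the formula (1) describes weak regret instance by instance. A single algorithm comes within a factor $\tilde O(\log(1/\epsilon))$ of it while keeping the best known order of strong regret, and this factor is optimal up to powers of $\log\log(1/\epsilon)$. We have not determined those powers. Our lower bound also requires comparison probabilities bounded away from $0$ and $1$, and horizons $T\ge K/\epsilon^2$. It remains open to characterize each instance without the triangle inequality. Proposition 1 shows that the answer must then depend on more than the gaps.

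## Appendix A. Counting the bandits with very small gaps

**Proof of Lemma 7.** Put $y_k=W\Delta_k$, and let $2\le j<k\le K$. For $x<\Delta_j$ we have $n(x)\le j-1$, so $h(x)\ge(k-j)/(j\Delta_k^2)$. Integrating over these $x$ gives $W\ge\Delta_j(k-j)/(j\Delta_k^2)$, that is,

$$
y_j\le\frac j{k-j}\,y_k^2. \tag{A.1}
$$

Let $k_0=\lfloor q/257\rfloor$. If $k_0<4$ there is nothing to prove. Otherwise, since $y_q\le4$, (A.1) gives $y_{k_0}\le1/16$.

Define $k_{i+1}=k_i-\lceil2^{-i-2}k_0\rceil$ and $I=\lfloor k_0/2\rfloor-2$. For $i\le I$ we have $k_i\ge k_0/2-i\ge2$. By (A.1), $y_{k_{i+1}}\le2^{i+2}y_{k_i}^2$ for $i<I$. The numbers $z_i=2^{i+3}y_{k_i}$ therefore satisfy $z_0\le1/2$ and $z_{i+1}\le z_i^2$. Hence

$$
y_2\le y_{k_I}\le2^{-2^I}.
$$

On the other hand, (1) gives $W\ge\Delta_2/\Delta_3^2$, so $y_2\ge(\Delta_2/\Delta_3)^2$. Thus $2^I\le2\log_2(\Delta_3/\Delta_2)\le2\lambda$. Since $q=O(I+1)$, both claims follow. □

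## Appendix B. Algorithms that know the instances of Theorem 3

**Proof of Theorem 3(a).** The algorithm visits the three pairs of distinct bandits in cyclic order. During a visit, let $\mu$ be the advantage of the first bandit of the pair. Let $Y_m$ be its number of wins in the first $m$ comparisons of the visit, minus $m/2$.

- On instances 1 and 2, leave the pair when $|Y_m|>m\eta/2+1/\eta$. Call the pair with margin $\gamma$ *desired*.
- On instance 3, leave the pair when $|Y_m|<m\eta/2-1/\eta$. Call the two pairs with margin $\eta$ *desired*.

Neither rule uses the labels, and every desired pair contains the best bandit.

By Hoeffding's lemma, $\exp(\pm2\eta(Y_m-m\mu)-m\eta^2/2)$ are nonnegative supermartingales. By the maximal inequality, with probability at least $1-2e^{-2}>1/2$ we have $|Y_m-m\mu|<m\eta/4+1/\eta$ for all $m$. Since $\gamma\le\eta/4$, a visit to a desired pair never ends on this event. So the expected number of visits is $O(1)$.

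A visit to any other pair outlasts $m\ge8/\eta^2$ steps only if $|Y_m-m\mu|\ge m\eta/8$. This has probability at most $2e^{-m\eta^2/32}$, so the visit has expected length $O(\eta^{-2})$. Each of its steps costs at most $\gamma$ on instances 1 and 2, and $\eta$ on instance 3. The expected weak regret is therefore $O(1)$ and $O(1/\eta)$ respectively, which is $O(W)$ in each case. □
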